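\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\eye}{\mathrm{I}_n}
\newcommand{\mT}{^{\mathrm{T}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|_2}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Stability Proof for Multiagent Consensus\\
under Unknown Constant Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the integral controller of Yucelen and Egerstedt for
single integrator agents subject to unknown constant disturbances on a
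fixed, connected, undirected graph. Their main theorem asserts that the
error dynamics are Lyapunov stable and converge to a point on a line of
equilibria. We prove it for all positive gains, including unequal learning
rates, from one conserved quantity and one scalar identity. No inertia
theorem, invariance principle, or diagonalization of the Laplacian is
needed. The proof also identifies the limit and shows that convergence is
exponential.
\end{abstract}

\section{Introduction}

Integral action is an established way to restore agreement in a network
whose agents are driven apart by constant disturbances (see, for example,
\cite{FYL,ADSJ,BdB}). Yucelen and Egerstedt \cite{YE12,YE13} apply it to the
difference between the state of the network and a predicted state. Their
main theorem \cite[Theorem 4.1]{YE13} establishes stability and convergence
of the resulting error system on a connected, undirected graph, and their
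consensus result is derived from it.

The argument in \cite{YE13} rewrites the error system in second-order form
and counts its eigenvalues by means of four lemmas. These involve a Lyapunov
equation, Sylvester's law of inertia, a matrix square root, and the inertia
theorem of Bilir and Chicone for quadratic matrix polynomials \cite{BC}. The
last of these is also used for a related controller in \cite{YD}. When all
agents have the same effective integral gain, the error system is the
proportional-integral network of \cite[Theorem 6]{ADSJ}; see also
\cite{BdB}. That case does not cover the theorem, since the effective gains
in \cite{YE13} depend on the degree and the learning rate of each agent. We
are not aware of another published proof of the general statement.

Here we give a direct proof of the general statement. Specifically, a
weighted sum of the disturbance errors is conserved, so subtracting an
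equilibrium places any solution in an invariant hyperplane. A single inner
product then shows that all modes in this hyperplane decay. Both devices
have precedents. Conserved weighted sums determine consensus values in
\cite{ADSJ}, and locating eigenvalues through the real part of a quadratic
form is classical; see \cite{BGL} for saddle point matrices and
\cite[Fact 1]{Tuna} for networks. Our contribution is to choose the
hyperplane and the multiplier so that unequal gains and the zero eigenvalue
require no separate treatment. This also removes a gap in \cite{YE13}, where
the inertia theorem is applied to a coefficient that need not be symmetric.

Section II collects the elementary facts that we use, and Section III
describes the controller and discusses the difficulty. Section IV contains
the proof and its consequence for consensus. Sections V and VI, which the
proof does not depend on, apply the same identity to two modified
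controllers. Examples and conclusions follow in Sections VII and VIII.

As for notation, $\one$ is the vector of $n$ ones, $\eye$ is the identity
matrix, $(\cdot)\mT$ and $(\cdot)^*$ are the transpose and the conjugate
transpose, $\bar\lambda$ is the complex conjugate of $\lambda$, and
$\norm{\cdot}$ is the Euclidean norm. A pair $(p,r)$ of column vectors
stands for $[p\mT,\ r\mT]\mT$.

\section{Preliminaries}

\subsection{The Graph Laplacian}

Throughout, $\cG$ is a fixed, connected, undirected graph on $n$ nodes, with
adjacency matrix $\mathcal{A}$, degree matrix
$\mathcal{D}=\diag(d_1,\ldots,d_n)$, and Laplacian
$\cL\triangleq\mathcal{D}-\mathcal{A}$. The matrix $\cL$ is real and
symmetric, $\cL\one=0$, and $p^*\cL p$ is the sum of $|p_i-p_j|^2$ over the
edges of $\cG$. Hence $p^*\cL p\ge0$ for all $p\in\IC^n$, and $\cL p=0$
holds only for multiples of $\one$.

\subsection{Stability of Linear Systems}

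The system $\dot z=Az$ is Lyapunov stable if
$\norm{z(t)}\le c\norm{z(0)}$ for all solutions and all $t\ge0$, with a
single constant $c$. A linear map $A$ on a finite-dimensional space is
\emph{Hurwitz} if all its eigenvalues have negative real part. In that case
there are $c,\alpha>0$ such that
$\norm{z(t)}\le c\,\mathrm{e}^{-\alpha t}\norm{z(0)}$ for all solutions and
all $t\ge0$ \cite[Chapter 4]{Khalil}. This is the only stability result
needed for the main theorem.

For its consequences we also use variation of constants. If $A$ is Hurwitz,
the solutions of $\dot z=Az+f(t)$ decay exponentially when $f$ does. When
$f$ is bounded, they are bounded and
$\limsup_{t\to\infty}\norm{z(t)}\le(c/\alpha)\sup_t\norm{f(t)}$.

\section{Problem Formulation}

Let the agents obey
\begin{equation}
\dot x(t)=u(t)+w,\qquad x(0)=x_0, \label{plant}
\end{equation}
where $x(t),u(t)\in\IR^n$ collect their states and inputs, and $w\in\IR^n$
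is constant and unknown.

\subsection{The Controller}

The controller of \cite{YE13} is
\begin{align}
u(t)&=-\cL x(t)-\hat w(t), \label{u}\\
\dot{\hat x}(t)&=-\cL\hat x(t)+m\bigl(x(t)-\hat x(t)\bigr), \label{xhat}\\
\dot{\hat w}(t)&=K\cQ\bigl(x(t)-\hat x(t)\bigr), \label{what}
\end{align}
with arbitrary initial values $\hat x_0$ and $\hat w_0$. Here $m>0$,
$K=\diag(k_1,\ldots,k_n)$ with all $k_i>0$, and
\[
\cQ\triangleq\eye-\cS(\eye+\mathcal{A}),\qquad
\cS\triangleq(\eye+\mathcal{D})^{-1}.
\]
Writing $\eye=\cS(\eye+\mathcal{D})$ gives $\cQ=\cS\cL$, as observed in
\cite{YE13}. Thus $K\cQ=\Gamma\cL$, where $\Gamma\triangleq K\cS$ is
diagonal. Its entries $k_i/(1+d_i)>0$ are the effective integral gains.

The errors $\tilde x\triangleq x-\hat x$ and $\tilde w\triangleq\hat w-w$,
stacked as $e\triangleq(\tilde x,\tilde w)$, satisfy
\begin{equation}
\dot e(t)=\tilde A_0e(t),\qquad
\tilde A_0\triangleq
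\begin{bmatrix}-\cL-m\eye&-\eye\\ \Gamma\cL&0\end{bmatrix}. \label{error}
\end{equation}

\subsection{Discussion}

If $\Gamma$ is a multiple of $\eye$, the eigenvectors of $\cL$ split
\eqref{error} into $n$ planar systems. Otherwise two neighbors have
different gains, so $\Gamma$ does not commute with $\cL$ and $\Gamma\cL$ is
not symmetric. This happens even for $K=\eye$ on every irregular graph.

The proof in \cite{YE13} applies the inertia theorem to
$\lambda^2\eye+\lambda(\cL+m\eye)+\Gamma\cL$. That theorem requires a
Hermitian constant coefficient. The hypothesis is missing from
\cite[Lemma 4.4]{YE13}, and Example 2 shows that the lemma is false without
it. We avoid the issue by pairing the eigenvalue equation with $\cL p$,
where $p$ is the state part of the eigenvector. The gains then enter only
through a nonnegative quadratic form in $\Gamma^{-1}$.

\section{Stability Analysis}

Define
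\[
v\triangleq(\one,\,-m\one),\qquad g\triangleq\Gamma^{-1}\one,
\]
so that $g_i=(1+d_i)/k_i$ and $g\mT\one>0$.

\subsection{Main Result}

The following is \cite[Theorem 4.1]{YE13}, supplemented by the value of
$\epsilon$ and the exponential estimate.

\begin{theorem}\label{main}
Let $\cG$ be connected and undirected, and let $m,k_1,\ldots,k_n>0$. Then
\eqref{error} is Lyapunov stable, and for every $e(0)\in\IR^{2n}$ the
solution $e(t)$ converges exponentially to $\epsilon v$, where
\begin{equation}
\epsilon=-\frac{g\mT\tilde w(0)}{m\,g\mT\one}. \label{eps}
\end{equation}
\end{theorem}

\textbf{Proof}. Since $g\mT\Gamma\cL=\one\mT\cL=0$, the hyperplane
\[
\cH\triangleq\{(p,r)\in\IC^n\times\IC^n:\ g\mT r=0\}
\]
is invariant under $\tilde A_0$. We claim that $\tilde A_0$ is Hurwitz on
$\cH$. Let $(p,r)\in\cH$ satisfy $\tilde A_0(p,r)=\lambda(p,r)$ with
$\re\lambda\ge0$, that is,
\begin{equation}
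(\lambda+m)p+\cL p+r=0,\qquad \cL p=\lambda\Gamma^{-1}r. \label{eig}
\end{equation}
Multiplying the first equation by
$(\cL p)^*=\bar\lambda\,r^*\Gamma^{-1}$ gives
\begin{equation}
(\lambda+m)\,p^*\cL p+\norm{\cL p}^2+\bar\lambda\,r^*\Gamma^{-1}r=0.
\label{key}
\end{equation}
All three terms have nonnegative real part, so $\cL p=0$. Hence $p=a\one$
for some $a\in\IC$, and $r=-(\lambda+m)a\one$ by \eqref{eig}. Now $g\mT r=0$
forces $a=0$. Thus $(p,r)=0$, which proves the claim.

Since $\tilde A_0v=0$, the difference $e(t)-\epsilon v$ solves
\eqref{error}, and it starts in $\cH$ by \eqref{eps}. Therefore
\[
\norm{e(t)-\epsilon v}\le
c\,\mathrm{e}^{-\alpha t}\norm{e(0)-\epsilon v},\qquad t\ge0,
\]
with $c,\alpha>0$ independent of $e(0)$. As $\epsilon$ is linear in $e(0)$,
this also bounds $\norm{e(t)}$ by a fixed multiple of $\norm{e(0)}$, which
is Lyapunov stability. \hfill$\square$

\begin{remark}
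The proof uses only that $\Gamma$ is symmetric positive-definite and that
$\cL$ is symmetric nonnegative-definite with null space spanned by $\one$.
It therefore allows positive edge weights and nondiagonal $\Gamma$. Since
$v\notin\cH$, it also gives the eigenvalue count sought in \cite{YE13}: zero
is a simple eigenvalue of $\tilde A_0$, and the other $2n-1$ eigenvalues
have negative real part.
\end{remark}

\begin{remark}
The real part of \eqref{key} is the balance, along one mode, of the energy
$\tilde x^*\cL\tilde x+\tilde w^*\Gamma^{-1}\tilde w$. Energies of this kind
are usually combined with LaSalle's principle, as in
\cite[Theorem 3]{ADSJ}. Because this one is only semidefinite, that route
needs a separate proof that trajectories are bounded, and then an analysis
of the largest invariant set. Working with an eigenvector in $\cH$ avoids
both steps.
\end{remark}

\subsection{Consensus and Boundedness of the Control Signal}

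We now recover \cite[Propositions 4.1 and 4.2]{YE13}. The consensus value
there depends on $t$, so we state the result as the convergence of a
difference.

\begin{proposition}\label{cons}
Under the assumptions of Theorem \ref{main}, every solution of
\eqref{plant}--\eqref{what} satisfies
\begin{equation}
x(t)-\frac{\one}{n}\Bigl[\one\mT x_0
-\one\mT\!\int_0^t\tilde w(\sigma)\,\mathrm{d}\sigma\Bigr]\to0
\label{agree}
\end{equation}
exponentially. Moreover, $u(t)$ is bounded for $t\ge0$, and
\begin{equation}
\lim_{t\to\infty}\dot x(t)=m\epsilon\one
=\frac{g\mT(w-\hat w_0)}{g\mT\one}\,\one. \label{drift}
\end{equation}
\end{proposition}

\textbf{Proof}. We have $\dot x=-\cL x-\tilde w$, and hence
$\one\mT\dot x=-\one\mT\tilde w$. The left side of \eqref{agree} is
therefore $\delta\triangleq Px$, where $P\triangleq\eye-\one\one\mT/n$. It
obeys $\dot\delta=-\cL\delta-P\tilde w$ in the orthogonal complement of
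$\one$, on which $-\cL$ is Hurwitz. By Theorem \ref{main} and $P\one=0$, the
input $P\tilde w$ decays exponentially, and so does $\delta$. Finally,
$\dot x=-\cL\delta-\tilde w\to m\epsilon\one$. Thus $u=\dot x-w$ is
continuous and convergent, and hence bounded. \hfill$\square$

\section{Agreement at a Fixed Location}

By \eqref{drift}, the agents generally keep moving after they agree. To stop
them, \cite[Section V]{YE13} replaces $K\cQ$ in \eqref{what} by
$K(\cQ+q\eye)$ with $q>0$. Example 2 shows that this can be unstable. The
following variant is stable for all positive gains, and on regular graphs it
coincides with that law after rescaling $q$.

\begin{proposition}\label{fixed}
Under the assumptions of Theorem \ref{main}, replace $K\cQ$ in \eqref{what}
by $K(\cQ+q\cS)$ with $q>0$. Then $e(t)\to0$ exponentially, and $x(t)$
converges to a constant multiple of $\one$.
\end{proposition}

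\textbf{Proof}. Let $\cL_q\triangleq\cL+q\eye$. The second equation in
\eqref{eig} becomes $\cL_qp=\lambda\Gamma^{-1}r$, and multiplying the first
by $(\cL_qp)^*$ gives
\[
(\lambda+m)\,p^*\cL_qp+p^*(\cL^2+q\cL)p+\bar\lambda\,r^*\Gamma^{-1}r=0.
\]
For $\re\lambda\ge0$, the left side has real part at least $mq\norm{p}^2$.
So $p=0$, and then $r=0$. Hence the system matrix is Hurwitz. The proof of
\eqref{agree} applies unchanged, and the integral there now converges.
\hfill$\square$

\section{Time-Varying Disturbances}

For a time-varying $w(t)$, \cite[Section VI]{YE13} replaces \eqref{what} by
\begin{equation}
\dot{\hat w}(t)=K\bigl[\cQ\tilde x(t)-\kappa\hat w(t)\bigr],
\qquad\kappa>0. \label{leak}
\end{equation}

\begin{proposition}\label{tv}
Under the assumptions of Theorem \ref{main}, use \eqref{leak} in place of
\eqref{what}. Let $w(t)$ be continuously differentiable, with $w$ and
$\dot w$ bounded. Then $e(t)$ is bounded, and
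\[
\limsup_{t\to\infty}\norm{e(t)}\le
\beta\sup_{t\ge0}\norm{\kappa Kw(t)+\dot w(t)},
\]
where $\beta$ depends only on $\cG$, $K$, $m$, and $\kappa$.
\end{proposition}

\textbf{Proof}. The equation for $\tilde x$ is unchanged, while
\[
\dot{\tilde w}=\Gamma\cL\tilde x-\kappa K\tilde w-(\kappa Kw+\dot w).
\]
For the unforced system, the second equation in \eqref{eig} becomes
$\cL p=(\lambda\Gamma^{-1}+\kappa\cS^{-1})r$. This adds
$\kappa\,r^*\cS^{-1}r$ to the left side of \eqref{key}. For $\re\lambda\ge0$
we obtain $\cL p=0$ and $r=0$, and then $p=0$. The system matrix is
therefore Hurwitz, and the bound follows from Section II.B. \hfill$\square$

Proposition \ref{tv} does not need the gain conditions of
\cite[Assumption 6.1]{YE13}. It does not, however, reproduce the explicit
ultimate bound stated under those conditions in \cite[Theorem 6.1]{YE13}.

\section{Illustrative Examples}

\textit{Example 1: The Common Velocity}. The first example of \cite{YE13}
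uses a cycle of six agents with $K=100\,\mathrm{I}_6$, $m=5$, $\hat w_0=0$,
and disturbances whose sum is $1.5$. All $g_i$ are equal, so \eqref{eps}
gives $\epsilon=0.05$. By \eqref{drift}, the velocity of every agent tends
to $0.25$. \hfill$\triangle$

\textit{Example 2: The Role of Symmetry}. Take the path $1\sim2\sim3$ with
$K=\diag(18,21,18)$, so that $\Gamma=\diag(9,7,9)$, and use the law of
\cite[Section V]{YE13} with $q=1$. The eigenvalues of the error system are
the zeros of $\det\mathcal{Z}(\lambda)$, where
\[
\mathcal{Z}(\lambda)=\lambda^2\mathrm{I}_3+\lambda(\cL+m\mathrm{I}_3)
+\Gamma(\cL+\cS^{-1}).
\]
For $m>0$ the middle coefficient is positive-definite. The constant
coefficient is a product of two symmetric positive-definite matrices, so its
eigenvalues are positive. As stated, \cite[Lemma 4.4]{YE13} would thus place
all zeros in the open left half-plane.

However, $\mathcal{Z}(\lambda)$ preserves the space of vectors
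$[b,\ a,\ b]\mT$. For $m=0$ it acts on the coordinates $(a,b)$ as
\[
\begin{bmatrix}
\lambda^2+2\lambda+35&-2\lambda-14\\
-\lambda-9&\lambda^2+\lambda+27
\end{bmatrix},
\]
with determinant $\lambda^4+3\lambda^3+62\lambda^2+57\lambda+819$. The first
column of the Routh array is $1,\ 3,\ 43,\ -6/43,\ 819$, so two zeros have
positive real part. By continuity, the same holds for all sufficiently small
$m>0$. Hence the lemma fails without symmetry, and the stability claim of
\cite[Section V]{YE13} fails for these gains. Theorem \ref{main}, which
concerns $q=0$, is unaffected. \hfill$\triangle$

\section{Conclusions}

We have proved the main stability theorem of \cite{YE13}, for constant
disturbances on any fixed, connected, undirected graph and for all positive
gains, from the conservation of $g\mT\tilde w$ and the identity \eqref{key}.
The argument replaces the four supporting lemmas of the original proof and
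does not require $\Gamma\cL$ to be symmetric. It also yields the limiting
error and the common velocity of the agents in closed form.

\end{document}
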